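# A Short Proof of the Efficiency of Global Partial Likelihood in Nonparametric Proportional Hazards Models

Claude

*Autonomous unpublished manuscript*

Chen, Guo, Sun and Wang (2010) showed that, in the model $\lambda(t|x)=\exp\{\psi(x)\}\lambda_0(t)$, their global partial likelihood estimator is semiparametrically efficient for $\int\phi\psi$ whenever $\phi$ is smooth and $\int\phi=0$. A shorter and more elementary proof is given here. The estimating equations are read as a local Poisson regression coupled with a Breslow estimator. Consistency then comes from completing a square, the linear expansion from one variance calculation, and efficiency from a contraction. The bandwidth conditions are the original ones, $nh^4\to0$ and $nh^2/(\log n)^2\to\infty$. The covariate is bounded, follow-up is finite, $\psi$ is twice continuously differentiable, and failures can be observed at every covariate value. The covariate density and the at-risk probabilities need only be continuous, and $\phi$ need only be bounded with integral zero.

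KEY WORDS: Breslow estimator; Cox model; Doeblin condition; Local linear smoothing; Semiparametric efficiency.

## 1. INTRODUCTION

When the log-linear covariate effect of Cox (1972) is in doubt, one may model the hazard of a survival time $T$, given a scalar covariate $X=x$, as
$$\lambda(t|x)=\exp\{\psi(x)\}\lambda_0(t),\tag{1}$$
with both $\psi$ and $\lambda_0$ unknown. Tibshirani and Hastie (1987), Fan, Gijbels and King (1997) and Chen and Zhou (2007) estimated $\psi$ from partial likelihoods restricted to neighborhoods of one or two covariate values. Chen, Guo, Sun and Wang (2010, hereafter CGSW) kept the whole risk set. Their main result, Theorem 3, states that the resulting estimator is efficient for linear contrasts of $\psi$. The method was extended to varying coefficients by Chen, Lin and Zhou (2012) and to additive models by Lin, He and Huang (2016). Hiabu, Mammen, Martínez-Miranda and Nielsen (2021) studied a related smooth backfitting estimator.

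The only proof of the efficiency theorem known to us is in the technical report of CGSW, whose numbering we follow. It rests on five lemmas. Consistency is obtained from a separate analysis of the local slope, an entropy bound for a class of nearly Lipschitz functions, and the Arzelà–Ascoli theorem. The expansion is then obtained by iterating an empirical integral equation and applying a chaining inequality.

None of these steps is needed below. Three observations replace them.

* Given the Breslow estimator, the local fit is a two-dimensional convex problem. One inequality controls the intercept and the slope together, at interior and boundary points alike.
* Substituting the local fit into the Breslow equation and completing a square gives consistency. Substituting its linearization leaves a degenerate double sum, for which a variance bound is enough.
* Every risk set contains the last one. The linearized equation is therefore a contraction modulo constants, which yields both the rate of convergence and the influence function.

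The ingredients have precedents. The Poisson form of the Cox model goes back at least to Whitehead (1980). Localization by convexity is as in Hjort and Pollard (1993) and Bach (2010), and the variance bound is that of Hoeffding (1948) for degenerate $U$-statistics. The reduction to an integral equation of the second kind is familiar from Mammen, Linton and Nielsen (1999). The contraction argument is Doeblin's. The kernel $\Phi$ and the least favorable direction $g$ are due to CGSW, who also used a minorization of $\Phi$ to bound $g$. No result of CGSW is used in the proofs.

Section 2 defines the estimator, Section 3 states the results, and Section 4 adds some remarks. The complete proof of the efficiency theorem occupies Sections A.1–A.4 of the Appendix. Section A.5 and Appendix B contain complements.

## 2. GLOBAL PARTIAL LIKELIHOOD AS A PAIR OF EQUATIONS

Let the censoring time $C$ be conditionally independent of $T$ given $X$. We observe $n$ independent copies of $(\tilde T,\delta,X)$, where $\tilde T=\min(T,C)$ and $\delta=1\{T\le C\}$. Write $Y(t)=1\{\tilde T\ge t\}$ and $N(t)=\delta1\{\tilde T\le t\}$. Let $\mathbb P_n$ denote the sample average, and put $\bar N=\mathbb P_nN$. For a kernel $K$ and a bandwidth $h$, set
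$$K_x(u)=h^{-1}K\{(u-x)/h\},\qquad z_x(u)=(1,(u-x)/h)^\top .$$
Inside $\mathbb P_n$ or $E$, a function of the covariate is understood to be evaluated at $X$.

For a cumulative hazard $\Lambda$, the local linear Poisson score equation at $x$ is
$$\mathbb P_n\big[K_xz_x\{\delta-e^{\alpha+\beta(X-x)}\Lambda(\tilde T)\}\big]=0.\tag{2}$$
A *global partial likelihood estimator* is any measurable pair $(\hat\psi,\hat\beta)$ with the following property. With probability tending to one, $(\alpha,\beta)=(\hat\psi(x),\hat\beta(x))$ solves (2) for every $x\in[0,1]$, with $\Lambda$ equal to
$$\hat\Lambda(t)=\int_0^t\frac{d\bar N(s)}{\hat S(s)},\qquad \hat S(s)=\mathbb P_n\big[Y(s)e^{\hat\psi+c_n}\big],\tag{3}$$
for some random constant $c_n=o_p(1)$. The system is invariant under $(\hat\psi,\hat\Lambda)\mapsto(\hat\psi+a,e^{-a}\hat\Lambda)$, and we take $\hat\psi(0)=\psi(0)=0$ unless stated otherwise. No boundedness or closeness to $\psi$ is assumed of $\hat\psi$ or $\hat\beta$.

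**Remark 1.** Insert (3) with $c_n=0$ into (2) and interchange the two sums. The result is the system (6)–(7) of CGSW at convergence, equivalently their equation (A.1), whose root is the estimator they analyze. That estimator is therefore covered. We allow $c_n\ne0$ because invariance leaves one more equation than unknowns. The constant $c_n$ is the shift that remains when the iterates are recentered, as they are in the simulations of CGSW. Proposition 1 shows that solutions in our sense exist.

## 3. ASYMPTOTIC THEORY

Let $f$ be the density of $X$ and $\tau=\inf\{t:P(\tilde T>t)=0\}$. Let $\Lambda_0(t)=\int_0^t\lambda_0$ and $P(t|x)=P(\tilde T\ge t|X=x)$. Unmarked integrals run over $[0,\tau]$ in time and over $[0,1]$ in the covariate, and $\|\cdot\|$ is the supremum norm. Define
$$\Gamma(x)=\int P(t|x)\,d\Lambda_0(t),\qquad m=fe^\psi\Gamma,\qquad s_0(t)=E\{Y(t)e^\psi\},$$
$$\Phi(u|x)=\frac{f(u)e^{\psi(u)}}{\Gamma(x)}\int\frac{P(t|u)P(t|x)}{s_0(t)}\,d\Lambda_0(t).$$
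The conditions (R1)–(R5) used below are listed in Section A.1. Throughout, $D=\hat\psi-\psi$.

**Theorem 1.** *Under (R1)–(R5), $\|D\|\to0$ in probability.*

For a bounded function $v$, define the population and sample risk set averages and the Cox score by
$$\bar v(t)=\frac{E\{Y(t)e^\psi v\}}{s_0(t)},\qquad \tilde v(t)=\frac{\mathbb P_n[Y(t)e^\psi v]}{\mathbb P_n[Y(t)e^\psi]},\qquad U_n(v)=\mathbb P_n\int\{v(X)-\tilde v(t)\}\,dN(t),$$
with $0/0=0$. With $e_1=(1,0)^\top$, introduce the nonrandom quantities
$$J(x)=\int K_x(u)z_x(u)z_x(u)^\top m(u)\,du,\qquad w_x(u)=e_1^\top J(x)^{-1}z_x(u)K_x(u),$$
$$\Phi_h(u|x)=\int w_x(y)m(y)\Phi(u|y)\,dy,\qquad B(x)=\tfrac12\psi''(x)\int(u-x)^2w_x(u)m(u)\,du,$$
and the rate $r_n=h^2+\{\log n/(nh)\}^{1/2}$.

**Theorem 2.** *Under (R1)–(R5), $\|D\|+|c_n|=O_p(r_n)$, and uniformly in $x\in[0,1]$,*
$$D(x)-\int\Phi_h(u|x)D(u)\,du=c_n+B(x)+U_n(w_x)+O_p(r_n^2)+o_p(h^2).\tag{4}$$

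Call $\phi$ a *contrast* if it is bounded and measurable and $\int\phi=0$. Let $M(t)=N(t)-\int_0^tYe^{\psi(X)}d\Lambda_0$. The main result is the following.

**Theorem 3.** *Assume (R1)–(R4), $nh^4\to0$ and $nh^2/(\log n)^2\to\infty$, and let $\phi$ be a contrast. The equations*
$$q(u)-\int q(x)\Phi(u|x)\,dx=\phi(u),\qquad\int q=0\tag{5}$$
*have a unique bounded solution. With $g=q/m$ and $\ell_\phi=\int\{g(X)-\bar g(t)\}\,dM(t)$,*
$$\int\phi\hat\psi-\int\phi\psi=\mathbb P_n\ell_\phi+o_p(n^{-1/2}),\tag{6}$$
*and $\ell_\phi$ is the efficient influence function. Hence $\int\phi\hat\psi$ is a semiparametrically efficient estimator of $\int\phi\psi$, and $n^{1/2}\int\phi D\to N(0,\int\phi g)$ in distribution.*

**Remark 2.** This contains Theorem 3 of CGSW, in which $\phi$, $f$ and $P(t|\cdot)$ are also required to have two continuous derivatives. As in their conditions, $P(\tau|x)$ may vanish for some $x$.

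The pointwise expansion in Theorem 2 of CGSW is the case $c_n=0$ of the next statement. Put $\mu=\int_{-1}^1u^2K(u)\,du$ and $\nu=\int_{-1}^1K^2(u)\,du$.

**Corollary 1.** *Assume (R1)–(R5) and $nh/(\log n)^2\to\infty$. For fixed $x\in(0,1)$,*
$$D(x)=\int\Phi(u|x)D(u)\,du+c_n+\tfrac12h^2\mu\psi''(x)+(nh)^{-1/2}\xi_n(x)+o_p\{h^2+(nh)^{-1/2}\},$$
*where $\xi_n(x)\to N(0,\nu/m(x))$ in distribution.*

The baseline hazard depends on how $\psi$ is normalized. Let $\hat\Lambda_0(t)=\int_0^td\bar N(s)/\mathbb P_n[Y(s)e^{\hat\psi}]$.

**Theorem 4.** *Assume the conditions of Theorem 3. Normalize by $\int\omega\hat\psi=\int\omega\psi=0$, where $\omega$ is fixed and bounded and $\int\omega=1$. Then $\int b\,d\hat\Lambda_0$ is a semiparametrically efficient estimator of $\int b\,d\Lambda_0$ for every bounded measurable $b$.*

**Remark 3.** CGSW state their Theorem 4 under $\hat\psi(0)=\psi(0)=0$. In that case $\Lambda_0$ is the cumulative hazard at a single covariate value. Their proof treats the function $\phi_b$ of Section A.5 as a contrast, although $\int\phi_b=\int b\,d\Lambda_0$. Our proof covers their normalization when this integral is zero, and we do not claim the result for it otherwise.

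**Proposition 1.** *Under (R1)–(R5), with probability tending to one, (2)–(3) has a solution with $|c_n|\le r_n^{1/2}$. If $h=n^{-1/5}$, every global partial likelihood estimator satisfies $c_n=-\tfrac12h^2\mu\int\psi''m\big/\int m+o_p(h^2)$.*

Thus $c_n$ cannot in general be taken to be zero.

## 4. CONCLUDING REMARKS

The two bandwidth conditions of Theorem 3 have separate roles. The first makes the bias $B$ negligible on the scale $n^{-1/2}$, and the second does the same for the quadratic remainder in (4). Derivatives of $f$ and $P(t|\cdot)$ are not needed because (4) is inverted with the smoothed kernel $\Phi_h$, and $h$ is sent to zero only afterwards. The results concern solutions of the estimating equations. Convergence of the iterative algorithm of CGSW is not studied here.

## APPENDIX: PROOFS

### A.1. Regularity conditions and lemmas

(R1) $K$ is a symmetric density that is Lipschitz on $[-1,1]$ and zero elsewhere.

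(R2) $\tau<\infty$, $P(T>\tau)>0$ and $P(C=\tau)>0$.

(R3) $X$ takes values in $[0,1]$. On this interval $f$ is continuous and positive, and $\psi$ is twice continuously differentiable.

(R4) $P(t|x)$ is continuous on $[0,\tau]\times[0,1]$, and $\Gamma(x)>0$ for all $x$.

(R5) $h\to0$ and $nh/\log n\to\infty$.

These are implied by conditions (C1)–(C7) of CGSW together with $\Gamma>0$. The latter is tacit there, since their $\Phi$ and their asymptotic variance divide by $\Gamma$. The bandwidth conditions of Theorem 3 imply (R5).

The letter $A$ denotes a generic constant, and $n$ is taken large. By (R2), $\Lambda_0(\tau)<\infty$ and $s_0(\tau)>0$. The $M_i$ are orthogonal martingales for the filtration that reveals all $(X_i,C_i)$ at time zero. For bounded predictable $G_i$ they satisfy the isometry
$$E\Big(\sum_i\int G_i\,dM_i\Big)^2=\sum_iE\int G_i^2Y_ie^{\psi(X_i)}d\Lambda_0;$$
see Fleming and Harrington (1991, Chapter 2). Also $E\{M(\tau)|X,C\}=0$, so that
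$$E(\delta|X)=E\{e^{\psi}\Lambda_0(\tilde T)|X\}=e^{\psi(X)}\Gamma(X),\qquad J(x)=E(\delta K_xz_xz_x^\top).$$

The function $m$ is continuous and positive, and at least half of each kernel window lies in $[0,1]$. Hence the eigenvalues of $J(x)$ are bounded away from zero and infinity, and
$$|w_x(u)|\le Ah^{-1}1\{|u-x|\le h\},\qquad\int w_xm=1.\tag{A.1}$$
By the symmetry of $K$, $w_x(u)=K_x(u)\{1/m(u)+o(1)\}$ uniformly for $x\in[h,1-h]$.

The kernel $\Phi$ is continuous, and $\int\Phi(u|x)\,du=1$. By (A.1), $\int\Phi_h(u|x)\,du=1$ and $\|\Phi_h-\Phi\|\to0$. Since $P(t|u)/s_0(t)\ge P(\tau|u)/s_0(0)$,
$$\Phi(u|x)\ge\kappa(u):=\frac{f(u)e^{\psi(u)}P(\tau|u)}{s_0(0)},\qquad\gamma:=\int\kappa=\frac{s_0(\tau)}{s_0(0)}>0.$$
Writing $\Phi_0=\Phi$, we conclude that for all small $h\ge0$,
$$\sup_x\int|\Phi_h(u|x)-\kappa(u)|\,du\le1-\gamma/2.\tag{A.2}$$

**Lemma 1.** Let $a$ be a fixed bounded function of $(\tilde T,\delta,X)$. Let $k$ be Lipschitz on $[-1,1]$ and zero elsewhere, and put $\eta_n=(\log n/n)^{1/2}$. Then
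$$\sup_{t,x}\big|(\mathbb P_n-E)[aY(t)h^{-1}k\{(X-x)/h\}]\big|=O_p(\eta_nh^{-1/2}),\qquad\sup_t\big|(\mathbb P_n-E)[aY(t)]\big|=O_p(\eta_n).$$

*Proof.* We may assume $a,k\ge0$. The summands and their variances are at most $A/h$. By Bernstein's inequality, at each $(t,x)$ the deviation exceeds a suitable fixed multiple of $\eta_nh^{-1/2}$ with probability at most $2n^{-5}$. Take a union bound over a grid with spacing $n^{-3}$ in $x$ and at most $n+1$ points in $t$, chosen so that $P(\tilde T\ge t)$ falls by at most $1/n$ between neighbors.

It remains to interpolate. The sample average and its mean are monotone in $t$, and the mean changes by at most $A/(nh)$ between neighbors. With probability tending to one, no two $X_i$ are within $2n^{-3}$ of each other. Moving $x$ by $n^{-3}$ then changes the average and its mean by at most $A/(nh)$. The second bound is proved in the same way, without the kernel. ∎

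Let $\|G\|_V$ be the supremum norm plus the total variation of a function $G$ on $[0,\tau]$. Apply Lemma 1 with $a=\delta b(\tilde T)$, for a fixed bounded $b$, and integrate by parts. This gives, simultaneously for all $G$,
$$\Big|\int bG\,(d\bar N-s_0\,d\Lambda_0)\Big|\le\|G\|_V\,O_p(\eta_n).\tag{A.3}$$

Next let $\psi_x(u)=\psi(x)+\psi'(x)(u-x)$. For a nondecreasing $\Lambda\ge0$, put
$$H=\mathbb P_n\big[K_xz_xz_x^\top e^{\psi_x}\Lambda(\tilde T)\big],\qquad\xi=\mathbb P_n[\delta K_xz_x]-He_1,\qquad\epsilon=|H-J(x)|+|\xi|,$$
using the operator and Euclidean norms.

**Lemma 2.** If $\epsilon$ is below a fixed positive constant, then (2) has a unique solution, and
$$|\alpha-\psi(x)-e_1^\top J(x)^{-1}\xi|\le A\epsilon^2.$$

*Proof.* In terms of $\theta=(\alpha-\psi(x),h\{\beta-\psi'(x)\})^\top$, equation (2) reads
$$F(\theta):=\mathbb P_n\big[K_xz_x(e^{\theta^\top z_x}-1)e^{\psi_x}\Lambda(\tilde T)\big]=\xi.$$
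Let $2a$ be a lower bound for the eigenvalues of $J$, and suppose $\epsilon\le a/4$. Then $F-\xi$ is the gradient of a strictly convex function. We have $s(e^s-1)\ge s^2/(1+|s|)$ for all real $s$, and $|z_x|\le2$ on the kernel window. Therefore
$$\theta^\top\{F(\theta)-\xi\}\ge\frac{a|\theta|^2}{1+2|\theta|}-\epsilon|\theta|>0\qquad\text{for }|\theta|>2\epsilon/a.$$
So there is exactly one root, and it satisfies $|\theta|\le2\epsilon/a$. At the root, $\xi=H\theta+O(|\theta|^2)=J(x)\theta+O(\epsilon^2)$. ∎

The last lemma linearizes one sweep of the algorithm. For $v\in\mathbb R^n$, let
$$S^v(t)=\frac1n\sum_iY_i(t)e^{\psi(X_i)+v_i},\qquad Q^v(t)=\frac1n\sum_iY_i(t)e^{\psi(X_i)}v_i,\qquad\Lambda^v(t)=\int_0^t\frac{d\bar N}{S^v}.$$
Write $S^*$ and $\Lambda^*$ for the case $v=0$. Define
$$L_x(t)=E\{w_xe^\psi Y(t)\}=\int w_x(u)m(u)\frac{P(t|u)}{\Gamma(u)}\,du.$$
By (A.1), $\|L_x\|_V\le A$, $\int L_x\,d\Lambda_0=1$, and $L_x(t)\to P(t|x)/\Gamma(x)$ uniformly.

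**Lemma 3.** Let $r_n\le d_n=o_p(1)$, and let $R_n$ stand for any term of order $O_p(d_n^2)+o_p(h^2)$. The following hold uniformly in $x$ and in $\max_i|v_i|\le d_n$. First, $\|\Lambda^v-\Lambda_0\|=O_p(d_n)$. Second, with probability tending to one, (2) with $\Lambda=\Lambda^v$ has a unique solution, and its intercept $\psi(x)+D^v(x)$ satisfies
$$D^v(x)=\mathbb P_n\big[w_x\{\delta-e^\psi\Lambda^v(\tilde T)\}\big]+B(x)+R_n\tag{A.4}$$
and
$$D^v(x)=U_n(w_x)+\int L_x\frac{Q^v}{s_0}\,d\Lambda_0+B(x)+R_n.\tag{A.5}$$
Moreover, $\|\Lambda^*-\Lambda_0\|=O_p(\eta_n)$ and $\sup_x|U_n(w_x)|=O_p(r_n)$.

*Proof.* We have $S^*=s_0+O_p(\eta_n)$ and $S^v=S^*+Q^v+O(d_n^2)$. Thus (A.3) gives $\|\Lambda^*-\Lambda_0\|=O_p(\eta_n)$, and
$$d\Lambda^v-d\Lambda^*=\{-Q^v/s_0^2+O_p(d_n^2)\}\,d\bar N,\qquad\|Q^v\|_V\le Ad_n.\tag{A.6}$$
In particular $\Lambda^v-\Lambda^*$ has total variation $O_p(d_n)$.

It follows that $e^{\psi_x}\Lambda^v(\tilde T)=e^\psi\Lambda_0(\tilde T)+O_p(d_n)$ on the kernel window. Lemma 1 then shows that $\epsilon=O_p(d_n)$, and Lemma 2 gives
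$$D^v(x)=\mathbb P_n\big[w_x\{\delta-e^{\psi_x}\Lambda^v(\tilde T)\}\big]+O_p(d_n^2).$$
On the window, $e^{\psi(u)}-e^{\psi_x(u)}=\tfrac12\psi''(x)(u-x)^2e^{\psi(u)}+o(h^2)$. Another application of Lemma 1 yields (A.4).

Interchanging sums shows that $U_n(w_x)=\mathbb P_n[w_x\{\delta-e^\psi\Lambda^*(\tilde T)\}]$. Hence
$$U_n(w_x)=\mathbb P_n[w_xM(\tau)]+O_p(\eta_n)=O_p(r_n).\tag{A.7}$$
By the same identity, the first term on the right of (A.4) is
$$U_n(w_x)-\int\mathbb P_n[w_xe^\psi Y(t)]\,d(\Lambda^v-\Lambda^*)(t).$$
Replace the integrand by its mean $L_x(t)$, at a cost of $O_p(r_nd_n)$. Then use (A.6) and (A.3), with $G=L_xQ^v/s_0^2$, to obtain (A.5). ∎

### A.2. Proof of Theorem 1

For this proof only, use the invariance of (2)–(3) to arrange that $\hat\Lambda(\tau)=\Lambda_0(\tau)$. It suffices to show $\|D\|=o_p(1)$ for this version, since the original error is $D-D(0)$. Put
$$p(x)=\Gamma(x)^{-1}\int P(t|x)\,d\hat\Lambda(t).$$
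Then $P(\tau|x)\le p(x)\le A$, and $p$ has a nonrandom modulus of continuity.

*Step 1. The local fit.* Fix $\varepsilon>0$. By Lemma 1 and continuity, uniformly in $(t,x)$,
$$\mathbb P_n\big[K_xz_xz_x^\top e^{\psi_x}Y(t)\big]=J(x)P(t|x)/\Gamma(x)+o_p(1),\qquad\mathbb P_n[\delta K_xz_x]=J(x)e_1+o_p(1).$$
For $x$ with $p(x)\ge\varepsilon$, integrate the first relation against $\Lambda=\hat\Lambda/p(x)$, whose mass is at most $A/\varepsilon$. This gives $H=J(x)+o_p(1)$ and $\xi=o_p(1)$. For this $\Lambda$, equation (2) is solved by $\alpha=\hat\psi(x)+\log p(x)$ and $\beta=\hat\beta(x)$. So Lemma 2 gives
$$\sup_{x:\,p(x)\ge\varepsilon}|D(x)+\log p(x)|=o_p(1).\tag{A.8}$$
It remains to prove that $\|p-1\|=o_p(1)$.

*Step 2. The Breslow equation.* Let $\chi(s)=(s-\varepsilon)_+/s^2$, with $\chi(0)=0$. This function is bounded and Lipschitz, and $\chi(s)\le1/s$. By (A.8), $e^{D+c_n}\ge\chi(p)-o_p(1)$ on all of $[0,1]$. To any given accuracy, $\chi(p)$ is a step function on a fixed finite partition. Applying Lemma 1 to each cell, we get, uniformly in $t$,
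$$\hat S(t)\ge\int\chi\{p(x)\}P(t|x)e^{\psi(x)}f(x)\,dx-o_p(1).\tag{A.9}$$
Choose an interval $I$ on which $P(\tau|x)$ is bounded away from zero. For all small $\varepsilon$, we have $\chi(p)\ge1/(2p)\ge1/A$ on $I$, with $A$ free of $\varepsilon$. Hence, with probability tending to one, the monotone function $1/\hat S$ is bounded by a constant, and so is $\rho=s_0/\hat S$. Now (A.3), with $G=P(\cdot|x)/\hat S$ and with $G=1/\hat S$, gives
$$p(x)=\frac1{\Gamma(x)}\int\rho(t)P(t|x)\,d\Lambda_0(t)+o_p(1),\qquad\Lambda_0(\tau)=\int\rho\,d\Lambda_0+o_p(1),\tag{A.10}$$
uniformly in $x$.

*Step 3. Completing the square.* Let $d\pi=P(t|x)e^{\psi(x)}f(x)\,dx\,d\Lambda_0(t)$, a measure of mass $P(\delta=1)\le1$. By (A.10), $\int G(x)\{\rho(t)-p(x)\}\,d\pi=\|G\|\,o_p(1)$ for all bounded $G$. Multiply (A.9) by $\rho^2$ and integrate against $\Lambda_0$. Since $\rho^2\hat S=\rho s_0$,
$$\int\rho^2\chi(p)\,d\pi\le\int\rho\,d\pi+o_p(1)=\int p\,d\pi+o_p(1).$$
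Write $(\rho-p)^2=\rho^2-p^2-2p(\rho-p)$, and note that $p-p^2\chi(p)\le\varepsilon$. It follows that
$$\int(\rho-p)^2\chi(p)\,d\pi\le\varepsilon+o_p(1).$$
Restrict this integral to $x\in I$. Since $\varepsilon$ is arbitrary,
$$\int_I\int\{\rho(t)-p(x)\}^2\,d\Lambda_0(t)\,dx=o_p(1).$$
The inner integral does not increase if $p(x)$ is replaced by the $\Lambda_0$-average of $\rho$, which is $1+o_p(1)$ by (A.10). Thus $\int(\rho-1)^2d\Lambda_0=o_p(1)$, and (A.10) gives $\|p-1\|=o_p(1)$. ∎

### A.3. Proof of Theorem 2

By Theorem 1, Lemma 3 applies with $d_n=\|D\|+|c_n|+r_n$ and $v_i=D(X_i)+c_n$. For this choice $\Lambda^v=\hat\Lambda$ and $D^v=D$.

*Step 1. Replacing the sample risk set average by its population version.* For a function $G$, possibly random, let
$$\Delta_tG=\mathbb P_n[Y(t)e^\psi G]-\int G(x)P(t|x)e^{\psi(x)}f(x)\,dx.$$
Then $Q^v(t)=s_0(t)\{\bar D(t)+c_n\}+\Delta_t(D+c_n)$. We claim that
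$$\int|\Delta_t(D+c_n)|\,d\Lambda_0(t)=R_n.\tag{A.11}$$

Substitute (A.4) for $D$. The constant $c_n$ contributes $O_p(d_n\eta_n)$, the nonrandom function $B$ contributes $O_p(h^2n^{-1/2})$, and the remainder contributes $R_n$. What is left is $n^{-2}\sum_{i,j}\hat M_i\zeta_{ij}(t)$, where
$$\hat M_i=\delta_i-e^{\psi(X_i)}\hat\Lambda(\tilde T_i)=M_i(\tau)+O_p(d_n)\quad\text{uniformly in }i,$$
$$\zeta_{ij}(t)=Y_j(t)e^{\psi(X_j)}w_{X_j}(X_i)-\int w_x(X_i)P(t|x)e^{\psi(x)}f(x)\,dx.$$
By (A.1), $|\zeta_{ii}|\le A/h$, and $E\zeta_{ij}^2\le A/h$ for $i\ne j$. Given observation $i$, the $\zeta_{ij}$ with $j\ne i$ are independent and centered. Hence
$$E\Big|\frac1n\sum_j\zeta_{ij}(t)\Big|\le A(nh)^{-1/2},$$
and replacing $\hat M_i$ by $M_i(\tau)$ changes the integral in (A.11) by $O_p\{d_n(nh)^{-1/2}\}$.

For $i\ne j$, the product $M_i(\tau)\zeta_{ij}(t)$ is centered given observation $i$. It is also centered given observation $j$, because $\zeta_{ij}$ involves observation $i$ only through $X_i$, and $E\{M_i(\tau)|X_i\}=0$. Products with different index sets $\{i,j\}$ are therefore uncorrelated. Adding the diagonal terms, we find
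$$E\Big|\frac1{n^2}\sum_{i,j}M_i(\tau)\zeta_{ij}(t)\Big|\le\frac A{nh^{1/2}}+\frac A{nh}\le Ar_n^2$$
for every $t$. Fubini's theorem now proves (A.11).

By the definitions, $\int L_x\bar D\,d\Lambda_0=\int\Phi_h(u|x)D(u)\,du$. So (A.5) and (A.11) give
$$D(x)-\int\Phi_h(u|x)D(u)\,du=c_n+B(x)+U_n(w_x)+R_n.\tag{A.12}$$

*Step 2. The rate.* Let $\operatorname{osc}D=\sup D-\inf D$, and let $a$ be the midpoint of the range of $D$. Up to a constant free of $x$, the integral in (A.12) equals $\int\{\Phi_h(u|x)-\kappa(u)\}\{D(u)-a\}\,du$. Thus (A.2) gives
$$\operatorname{osc}D\le(1-\gamma/2)\operatorname{osc}D+O_p(r_n+d_n^2).$$
Since $D(0)=0$, it follows that $\|D\|=O_p(r_n+d_n^2)$. By (A.12), the same bound holds for $|c_n|$. Hence $d_n=O_p(r_n+d_n^2)$, and $d_n=o_p(1)$ forces $d_n=O_p(r_n)$. Now (A.12) is (4). ∎

### A.4. Proof of Theorem 3

*Step 1. Inverting (4).* By (A.2), for all small $h\ge0$ the equation
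$$q_h(u)=\phi(u)+\int q_h(x)\{\Phi_h(u|x)-\kappa(u)\}\,dx$$
is the fixed point equation of a contraction on $L^1[0,1]$. It has a unique solution, with $\|q_h\|_{L^1}\le2\|\phi\|/\gamma$. The kernel is bounded, so $\|q_h\|\le A\|\phi\|$.

Integrating over $u$ gives $\int q_h=(1-\gamma)\int q_h$, that is, $\int q_h=0$. The term in $\kappa$ therefore vanishes, and $q=q_0$ is the unique solution of (5). Subtracting the equations for $q_h$ and $q$ gives $\|q_h-q\|\le A\|\phi\|\,\|\Phi_h-\Phi\|\to0$.

Multiply (4) by $q_h(x)$ and integrate. The constant $c_n$ disappears, and we obtain
$$\int\phi D=U_n(g_h)+\|\phi\|\,O_p(h^2+r_n^2),\qquad g_h(u)=\int q_h(x)w_x(u)\,dx.\tag{A.13}$$
The function $g_h$ is nonrandom, and $\|g_h\|\le A\|\phi\|$. The bandwidth conditions make the remainder $o_p(n^{-1/2})$.

*Step 2. Asymptotic linearity.* By the interior form of $w_x$ noted after (A.1), $g_h(u)\to q(u)/m(u)=g(u)$ at every Lebesgue point of $q$ in $(0,1)$. Consequently $\tilde g_h(t)\to\bar g(t)$ in probability for each $t$. In the definition of $U_n$ we may replace $dN$ by $dM$, because the compensators cancel. The isometry and bounded convergence then give
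$$nE\{U_n(g_h)-\mathbb P_n\ell_\phi\}^2=E\int\{g_h(X_1)-\tilde g_h(t)-g(X_1)+\bar g(t)\}^2Y_1(t)e^{\psi(X_1)}d\Lambda_0(t)\to0.$$
This proves (6).

*Step 3. Efficiency.* We use the following standard criterion (van der Vaart, 1998, Section 25.3 and Lemma 25.23). Suppose that $\ell$ lies in the closed linear span of the scores, and that its covariance with each score equals the derivative of the functional along the corresponding submodel. Then $\ell$ is the efficient influence function, and an estimator with error $\mathbb P_n\ell+o_p(n^{-1/2})$ is regular and efficient.

For smooth $v$ and bounded $a$, the submodel $(\psi+\theta v,\lambda_0e^{\theta a})$ has score $\int\{v(X)+a(t)\}\,dM(t)$. A constant can be moved from $v$ to $a$, so the normalization of $\psi$ does not restrict these scores. Taking $a=-\bar g$ and $v\to g$ in $L^2$ shows that $\ell_\phi$ is in their closed span. By the isometry and (5),
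$$\begin{aligned}E\Big[\ell_\phi\int(v+a)\,dM\Big]&=E\int g(X)\{v(X)-\bar v(t)\}Y(t)e^\psi\,d\Lambda_0(t)\\&=\int q(x)\Big\{v(x)-\int\Phi(u|x)v(u)\,du\Big\}dx=\int\phi v.\end{aligned}\tag{A.14}$$
This is the derivative of $\int\phi(\psi+\theta v)$. Perturbing the law of $(X,C)$ leaves the functional unchanged, and the resulting scores are orthogonal to $\ell_\phi$ because $E(\ell_\phi|X,C)=0$. The criterion is therefore met. Finally, (A.14) with $v=g$ and $a=-\bar g$ gives $E\ell_\phi^2=\int\phi g$. ∎

### A.5. Proofs of Corollary 1 and Theorem 4

The derivation of (A.13) uses only (R1)–(R5) and is uniform in $\phi$. Together with the isometry, it shows that for any nonrandom contrasts $\phi_n$,
$$\int\phi_nD=\|\phi_n\|\,O_p(n^{-1/2}+h^2+r_n^2).\tag{A.15}$$

*Proof of Corollary 1.* Both $r_n^2$ and $\eta_n$ are $o\{h^2+(nh)^{-1/2}\}$. By (A.15) with $\phi_n=\Phi_h(\cdot|x)-\Phi(\cdot|x)$, we may replace $\Phi_h$ by $\Phi$ in (4). Also $B(x)=\tfrac12h^2\mu\psi''(x)+o(h^2)$. By (A.7), we may replace $U_n(w_x)$ by $\mathbb P_n[w_xM(\tau)]$. This is an average of independent centered terms, bounded by $A/h$, with variance $\int w_x^2m\sim\nu/\{hm(x)\}$. Lindeberg's theorem completes the proof. ∎

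*Proof of Theorem 4.* Changing to the normalization $\int\omega D=0$ shifts $D$ by a constant of order $O_p(r_n)$. So we still have $\|D\|=O_p(r_n)$ and, by (A.11), $\int|\Delta_tD|\,d\Lambda_0=o_p(n^{-1/2})$. Apply (A.6) with $v_i=D(X_i)$, and then (A.3), to get
$$\int b\,d(\hat\Lambda_0-\Lambda^*)=-\int b\bar D\,d\Lambda_0+o_p(n^{-1/2})=-\int\phi_bD+o_p(n^{-1/2}),$$
where $\phi_b(x)=f(x)e^{\psi(x)}\int b(t)P(t|x)s_0(t)^{-1}d\Lambda_0(t)$. The function $\phi=\phi_b-\omega\int b\,d\Lambda_0$ is a contrast, and $\int\phi_bD=\int\phi D$. On the event $S^*(\tau)\ge s_0(\tau)/2$ we have $d(\Lambda^*-\Lambda_0)=d(\mathbb P_nM)/S^*$, and the isometry allows us to replace $S^*$ by $s_0$.

By Theorem 3, $\int b\,d\hat\Lambda_0$ is therefore asymptotically linear with influence function $\int(b/s_0)\,dM-\ell_\phi$. This lies in the closed span of the scores and has mean zero given $(X,C)$. For $\int\omega v=0$, its covariance with $\int(v+a)\,dM$ is, by (A.14),
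$$\int b(\bar v+a)\,d\Lambda_0-\int\phi v=\int ba\,d\Lambda_0.$$
This is the derivative of $\int be^{\theta a}d\Lambda_0$ at $\theta=0$, so the criterion of Section A.4 applies. ∎

## Appendix B: Existence of a solution

We prove Proposition 1. Apply Lemma 3 with $d_n=r_n^{1/2}$. Put $\tilde v=Q^v/S^*$ and $\gamma_n=S^*(\tau)/S^*(0)=\gamma+o_p(1)$. By (A.5), uniformly over the cube $\max_i|v_i|\le d_n$,
$$D^v(x)=\int L_x\tilde v\,d\Lambda_0+O_p(r_n).$$
The weights of the average $\tilde v(t)$ are at least $\gamma_n$ times those of $\tilde v(\tau)$. Hence $|\tilde v(t)-\gamma_n\tilde v(\tau)|\le(1-\gamma_n)d_n$. Since $\int L_x\,d\Lambda_0=1$ and $\int|L_x|\,d\Lambda_0\to1$ uniformly,
$$|D^v(x)-\gamma_n\tilde v(\tau)|\le\{1-\gamma+o_p(1)\}d_n.$$
With probability tending to one, the map $v\mapsto\{D^v(X_i)-\gamma_n\tilde v(\tau)\}_{i\le n}$ therefore sends the cube into itself. It is continuous by the implicit function theorem, so it has a fixed point by Brouwer's theorem. At this point, $\hat\psi=\psi+D^v$ and $c_n=-\gamma_n\tilde v(\tau)$ solve (2)–(3), and $|c_n|\le d_n$. A shift gives $\hat\psi(0)=0$.

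For the second assertion, let $h=n^{-1/5}$ and integrate (4) against $m$. Since $\int m(x)\Phi(u|x)\,dx=m(u)$, the left side becomes $\int\phi_nD$ for contrasts with $\|\phi_n\|\to0$. It is therefore $o_p(h^2)$ by (A.15). On the right side, $\int m(x)U_n(w_x)\,dx=O_p(n^{-1/2})$ by the isometry, and $\int mB=\tfrac12h^2\mu\int\psi''m+o(h^2)$. Solving for $c_n$ finishes the proof. ∎
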